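# A sharp trace threshold for stable existence of the AHO direction under random constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear system that defines the Alizadeh–Haeberly–Overton (AHO) search direction in Semidefinite Programming (SDP) can be singular at a positive definite pair $(X,S)$. Tunçel and Wolkowicz excluded this, for all constraints, by a definiteness condition and by the bound 9 on the eigenvalue ratio of $XS$. They also showed that the singular pairs always form a set of measure zero.

We determine how far these results can be improved for typical constraints. We take a fixed pair of $n\times n$ matrices with eigenvalues bounded above and away from zero. The constraints are Gaussian, and their number is a fixed fraction of $n(n+1)/2$. In this model the definiteness condition gives way to one trace inequality, $\rho<1$, and the constant 1 is sharp. If $\rho$ stays below 1, then with overwhelming probability the direction is well-defined on a ball around $(X,S)$ of radius independent of $n$. If $\rho$ stays above 1, then in probability the condition number of the system has exact order $n^2$, and the distance to a singular pair has exact order $n^{-2}$.

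The first case includes all eigenvalue ratios up to 24. The second occurs throughout a ball of fixed radius around an explicit pair with ratio 441. Thus generic existence carries no dimension-free margin, even for random data and well-conditioned iterates.

*AMS classification:* 90C22; 15A12; 15A24; 60B20

*Keywords:* Semidefinite programming; AHO direction; Lyapunov operator; Distance to singularity; Random compression

## 1. Introduction

A primal–dual interior-point method for SDP obtains its steps by linearizing a symmetrized complementarity equation. The AHO direction [1] uses the symmetrization $XS+SX$. Its linear system need not have a unique solution, even when $X,S\succ0$ and the constraints are independent [13].

Sufficient conditions were given by Shida, Shindoh and Kojima [12], Monteiro and Zanjácomo [8], and Monteiro and Todd [7]. Tunçel and Wolkowicz [14] strengthened them. Write $L_X(U):=XU+UX$, and let $\gamma$ be the ratio of the extreme eigenvalues of $XS$. By [14, Theorems 3.9 and 3.11], each of the conditions
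$$L_XL_S+L_SL_X\succ0, \tag{1.1}$$
$$\gamma\le 9 \tag{1.2}$$
makes the direction well-defined for all constraints. Their Example 1.5 is singular with $\gamma\approx23.79$. Their Theorem 4.1 shows that, for any constraints, almost every pair is nonsingular.

Conditions (1.1) and (1.2) guard against the worst constraints, while the genericity theorem says nothing about how near a singular pair may be. We ask which pairs have, for *most* constraints, a neighbourhood of dimension-free size on which the direction is well-defined. We find a sharp threshold and the exact order of the failure beyond it. We are not aware of an earlier result of this kind for the AHO system.

The proof concerns a random compression of a non-normal matrix. The closest work we know is by Shah [11], who gives polynomial lower bounds on the least singular value of complex random compressions. We need real compressions, an upper bound, and the exact order. The form of the threshold is suggested by the spectral radius formula of Haagerup and Larsen [5] for products of free elements. Below the threshold we combine a theorem from [2] with a Fock space factorization of the type used by Lehner [6]. The main work lies above the threshold, and in passing from a small singular value to an exactly singular pair with the *same* constraints.

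The results are stated in Section 1.1. Section 2 contains preparatory lemmas. Section 3 estimates the least singular value, and Section 4 relates it to the singular set. Section 5 compares the threshold with centrality conditions.

### 1.1. Preliminaries; statement of results

#### 1.1.1. Notation

We identify the space $\mathcal S^n$ of symmetric matrices, with the trace inner product, with $\mathbb R^N$, where $N:=n(n+1)/2$. Its Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For an $N\times N$ matrix, $\tau(M):=\operatorname{tr}M/N$.

Let $A_1,\dots,A_m\in\mathcal S^n$ be the constraint matrices. Put $\mathcal V:=\operatorname{span}\{A_i\}$ and $\mathcal L:=\mathcal V^\perp$, and let $P$ be the orthogonal projection onto $\mathcal V$. The homogeneous AHO system is
$$L_S(\Delta X)+L_X(\Delta S)=0,\qquad \Delta X\in\mathcal L,\quad \Delta S\in\mathcal V .$$
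So the direction is well-defined if and only if
$$\mathcal K(X,S):=L_XP+L_S(I-P)$$
is nonsingular. We measure pairs by $\|(X,S)\|:=\max\{\|X\|,\|S\|\}$ and define the *radius of existence*
$$r(X,S):=\min\{\|(X'-X,S'-S)\| : X',S'\in\mathcal S^n,\ \mathcal K(X',S')\text{ is singular}\}.$$

**Standing assumptions.** Numbers $\delta\in(0,\frac12)$ and $\kappa\ge1$ are fixed. The pair $(X,S)$ is deterministic, and
$$\kappa^{-1}I\preceq X,S\preceq\kappa I,\qquad \delta\le\theta:=m/N\le1-\delta. \tag{1.3}$$
The $A_i$ are independent standard Gaussian vectors in $\mathcal S^n$, so $\mathcal V$ is uniformly distributed.

Positive constants $c,C$ may change from line to line and depend only on $\delta,\kappa$. The same holds for the constants in $O(\cdot)$ and $\asymp$. We always take $n\ge n_0(\delta,\kappa)$.

#### 1.1.2. The trace threshold

For $w>0$, let $Q(w):=L_{X+wS}^{-1}L_X$. Its eigenvalues are $\lambda/(\lambda+w)$, where $\lambda$ runs over the (positive) eigenvalues of $L_S^{-1}L_X$. Hence exactly one $w$ satisfies $\operatorname{tr}Q(w)=m$. For this $w$, define
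$$Q:=Q(w),\qquad \rho=\rho(X,S,m):=\frac{\|Q\|_F^2}{m}.$$
Then
$$m(1-\rho)=\operatorname{tr}\big[Q(I-Q)^T\big]=\frac w2\operatorname{tr}\big[L_{X+wS}^{-1}(L_XL_S+L_SL_X)L_{X+wS}^{-1}\big].$$
Thus $\rho<1$ says that one weighted trace of the operator in (1.1) is positive.

**Theorem 1.1.** *Under the standing assumptions, the following hold.*

1. *If $\rho\le1-\delta$, then $\mathbb P\{r(X,S)\ge c\}\ge1-e^{-cN}$.*
2. *If $\rho\ge1+\delta$, then for every $\omega\ge1$,*
$$\mathbb P\Big\{r(X,S)>\frac{\omega}{N}\Big\}\le\frac C\omega,\qquad 
\mathbb P\Big\{r(X,S)<\frac1{\omega N}\Big\}\le \frac{C}{\omega^{1/3}}+e^{-cN}.$$

*Both statements also hold with $\sigma_{\min}(\mathcal K(X,S))$ in place of $r(X,S)$.*

Since $\|\mathcal K\|\asymp1$, the condition number has order 1 in the first case and order $n^2$ in the second. The nearest singular pair is positive definite whenever $r<1/\kappa$.

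**Theorem 1.2.** *Under the standing assumptions, $\gamma\le24$ implies $\rho\le1-c$. Hence $r(X,S)\ge c$ with probability at least $1-e^{-cN}$.*

#### 1.1.3. Comparison examples

**Example 1.3.** Take the direct sum of $k$ copies of the $2\times2$ pair in [14, Example 1.5]. Both (1.1) and (1.2) fail. Since $\gamma<24$, Theorem 1.2 still applies.

**Example 1.4.** Let $n=3k$ and $m=\lfloor N/2\rfloor$, and take
$$X=I_k\otimes\begin{pmatrix}3&4\sqrt3&0\\4\sqrt3&23&0\\0&0&1\end{pmatrix},\qquad 
S=I_k\otimes\begin{pmatrix}3&-4\sqrt3&0\\-4\sqrt3&23&0\\0&0&1\end{pmatrix}.$$
Here (1.3) holds with $\kappa=26$, and the eigenvalues of $XS$ are 1 and 441. We show in Section 5 that $\rho\to1.009\ldots$, so the second case of Theorem 1.1 occurs.

## 2. Linear algebra and probability results

### 2.1. Reduction to a compression

By (1.3), $w\asymp1$. Also $\mathcal K(X,wS)=\mathcal K(X,S)(P+w(I-P))$ for every pair. So replacing $S$ by $wS$ preserves $\rho$ and $\gamma$, and changes $r$, $\sigma_{\min}(\mathcal K)$ and $\kappa$ by bounded factors. In proving the theorems we therefore assume $w=1$. Put
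$$T:=L_S^{-1}L_X,\qquad\text{so that}\qquad Q=(I+T^{-1})^{-1},\quad\tau(Q)=\theta,\quad\tau(Q^TQ)=\theta\rho .$$
The matrix $\Lambda:=L_S^{1/2}$ has bounded condition number, and $\Lambda T\Lambda^{-1}$ is symmetric with spectrum in $[c,C]$.

Let $G$ be the $N\times m$ matrix with columns $A_i$. The Schur complement matrix of the AHO system is
$$H:=G^TTG.$$
It is almost surely invertible, because the polynomial $\det H$ is nonzero when the columns of $G$ form a basis of an invariant subspace of $T$. By the standard bounds for Gaussian matrices [15], the event
$$\mathcal E:=\{c\sqrt N\le\sigma_{\min}(G)\le\|G\|\le3\sqrt N\}$$
has probability at least $1-e^{-cN}$.

**Lemma 2.1.** *On $\mathcal E$, $\ \sigma_{\min}(\mathcal K)\asymp\sigma_{\min}(H)/N$.*

**Proof.** Relative to $\mathcal V\oplus\mathcal L$, the operator $L_S^{-1}\mathcal K=TP+I-P$ is block triangular with bounded blocks. Its diagonal blocks are the compression of $T$ to $\mathcal V$ and the identity. In a suitable orthonormal basis, that compression is $(G^TG)^{-1/2}H(G^TG)^{-1/2}$. □

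### 2.2. Two small ball estimates

**Lemma 2.2.** *Let $\mathcal W\subset\mathbb R^N$ be a uniformly distributed subspace of given dimension. Let $a_1,\dots,a_k$, $k\le4$, be fixed vectors of norm at most $C$. Assign to $a_i$ a space $\mathcal W_i\in\{\mathcal W,\mathcal W^\perp\}$, of codimension $q_i\ge4$. Suppose each $a_i$ is at distance at least $c$ from the span of the earlier vectors with the same assignment. Then, for sufficiently small $\epsilon_1\le\dots\le\epsilon_k$,*
$$\mathbb P\{\operatorname{dist}(a_i,\mathcal W_i)\le\epsilon_i\ \ \forall i\}\le C^N\prod_i\epsilon_i^{\,q_i-3}.$$

**Proof.** If the event is nonempty, then $\langle a_i,a_j\rangle=O(\epsilon_i)$ whenever $j<i$ and the assignments differ. By induction, Gram–Schmidt gives orthonormal vectors $e_i$ with $\operatorname{dist}(e_i,\mathcal W_i)\le C\epsilon_i$ on the event.

By invariance we may fix $\mathcal W$ and choose the frame $(e_i)$ uniformly. Given its predecessors, $e_i$ is uniform on the unit sphere of their orthogonal complement. This complement meets $\mathcal W_i^\perp$ in dimension at least $q_i-3$. Finally, the projection of a uniform unit vector onto a $q$-dimensional subspace has norm at most $\epsilon$ with probability at most $2^{N/2}\epsilon^q$. This follows by comparing volumes, since a product of two unit balls lies in the ball of radius $\sqrt2$. □

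**Lemma 2.3.** *Let $k=\lfloor n/4\rfloor$, and let $b_N$ be the volume of the unit ball of $\mathbb R^N$. The set*
$$\{(W,Y)\in\mathcal S^n\times\mathcal S^n:\ |W|,|Y|\le2,\ \|WY+YW\|_*\le\epsilon\}$$
*has volume at most $C^N\epsilon^{k^2}b_N^2$.*

**Proof.** On this set, the Gaussian density with covariance $I/N$ is at least $C^{-N}b_N^{-2}$. So it suffices to show that $\mathbb P\{\|WY+YW\|_*\le\epsilon N\}\le(C\epsilon)^{k^2}$ for independent standard Gaussian $W,Y$.

Choose disjoint index sets $1,2,3$ of sizes $k,k,2k$. The block $(WY+YW)_{12}$ equals $W_{13}Y_{32}$ plus terms that involve neither factor. Conditioning on everything except $Y_{32}$ shows that its density is at most
$$C^{k^2}\,\mathbb E\det(2W_{13}W_{13}^T)^{-k/2}=C^{k^2}\prod_{j=k+1}^{2k}\mathbb E(\chi_j^2)^{-k/2}\le(C/\sqrt k)^{k^2}.$$
Here we used Bartlett's decomposition and the bound $\mathbb E(\chi_j^2)^{-k/2}\le 2^{-k/2}\sqrt\pi/\Gamma(\frac{k+1}2)$ for $j\ge k+1$.

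A standard Gaussian $k\times k$ matrix has expected operator norm at most $2\sqrt k$. By Urysohn's inequality, the nuclear norm unit ball therefore has volume at most $(Ck^{-3/2})^{k^2}$. Passing to a block does not increase the nuclear norm, and $N\le Ck^2$. Multiplying the density bound by the volume of the ball of radius $\epsilon N$ gives the result. □

We combine these lemmas with a consequence of Fubini's theorem. Suppose that whenever an event $\mathcal B$ occurs, events $\mathcal B_x$ occur for a set of points $x\in\mathcal D$ of volume at least $b$. Then
$$\mathbb P(\mathcal B)\le b^{-1}\int_{\mathcal D}\mathbb P(\mathcal B_x)\,dx. \tag{2.1}$$

## 3. Conditioning of the AHO system

### 3.1. Below the threshold

We use the following form of a theorem of Bandeira, Boedihardjo and van Handel [2, Theorem 2.1]. Let $\Xi=\Xi_0+\sum_\alpha g_\alpha\Xi_\alpha$, with self-adjoint $d\times d$ coefficients and independent standard Gaussian $g_\alpha$. Put
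$$\sigma^2:=\Big\|\sum_\alpha\Xi_\alpha^2\Big\|,\qquad \nu^2:=\sup_{\|M\|_F\le1}\sum_\alpha|\operatorname{tr}\Xi_\alpha M|^2.$$
With probability at least $1-e^{-u^2}$, every eigenvalue of $\Xi$ lies within
$$C_0\big(\sqrt{\nu\sigma}\,(\log d)^{3/4}+\nu u\big)$$
of the spectrum of $\Xi_0\otimes1+\sum_\alpha\Xi_\alpha\otimes(l_\alpha+l_\alpha^*)$. Here $C_0$ is universal. The $l_\alpha$ are the creation operators on the full Fock space, so $l_\alpha^*l_\beta$ equals 1 if $\alpha=\beta$ and 0 otherwise.

**Proposition 3.1.** *If $\rho\le1-\delta$, then $\mathbb P\{\sigma_{\min}(H)\ge cN\}\ge1-e^{-cN}$.*

**Proof.** Write
$$M:=\begin{pmatrix}T^{-1}&G/\sqrt N\\G^T/\sqrt N&0\end{pmatrix}=B_0+\sum_\alpha g_\alpha B_\alpha,$$
where $g_\alpha$ runs over the entries of $G$. The last diagonal block of $M^{-1}$ is $-NH^{-1}$, so it suffices to bound $\|M^{-1}\|$.

Let $\ell:=\sum B_\alpha\otimes l_\alpha$. For block diagonal matrices,
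$$\ell^*\operatorname{Diag}(M_1,M_2)\,\ell=N^{-1}\operatorname{Diag}\big((\operatorname{tr}M_2)I_N,(\operatorname{tr}M_1)I_m\big). \tag{3.1}$$
Take $D:=\operatorname{Diag}(Q^{-1},-\theta I_m)$. By (3.1), $D+\ell^*D^{-1}\ell=B_0$. Therefore
$$M_{\rm free}:=B_0+\ell+\ell^*=(D+\ell^*)D^{-1}(D+\ell).$$
The map $\Psi(R):=\ell^*D^{-T}RD^{-1}\ell$ sends $\operatorname{Diag}(aI,bI)$ to $\operatorname{Diag}(\theta^{-1}bI,\theta\rho aI)$. Hence
$$\|(D^{-1}\ell)^2\|^2=\|\Psi(\Psi(I))\|=\rho\le1-\delta .$$
A Neumann series gives $\|(D+\ell)^{-1}\|\le C$. The same argument applies to $D^T+\ell=(D+\ell^*)^*$. Thus $\|M_{\rm free}^{-1}\|\le C$.

Now apply the cited theorem to $\Xi=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, for which $\sigma=1$ and $\nu=2/\sqrt N$, with $u=c\sqrt N$. □

### 3.2. Above the threshold: the lower bound on the condition number

We derive two approximate identities by Gaussian integration by parts, a standard device for resolvents [9]. We then show that they are inconsistent if $\rho>1$ and $H$ has no small singular value.

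For $1\le\eta\le N$, define
$$R_1:=(H^TH+\eta^2I)^{-1},\qquad R_2:=(HH^T+\eta^2I)^{-1},\qquad J:=R_1H^T,$$
$$s:=\operatorname{tr}R_1=\operatorname{tr}R_2,\qquad t:=\operatorname{tr}J,\qquad v:=\eta s,$$
$$B:=GJG^T,\qquad Y_i:=GR_iG^T/s,\qquad Z_t:=I+tT .$$
Then $\|J\|\le1/\eta$, $\|J\|_F^2\le s$ and $\|R_i\|\le\eta^{-2}$. Also $Y_i\succeq0$, and $c\le\tau(Y_i)\le9$ on $\mathcal E$. Directly from the definitions,
$$\tau(TB)=\theta-\frac{\eta v}N,\qquad t\,\tau(TY_1)=\frac{t^2}{Ns}\ge0. \tag{3.2}$$

Call a smooth deterministic function $F:\mathbb R\times(0,\infty)\to\mathbb R^{N\times N}$ *admissible* if
$$(1+|t|+v)\,[F]\le C,\qquad\text{where }[F]:=\|F\|+\|\partial_tF\|+v\|\partial_vF\| .$$

**Lemma 3.2.** *Let*
$$E_1:=Z_tB-v^2T^TY_2-tI,\qquad E_2:=Z_tY_1Z_t^T+v^2T^TY_2T-I .$$
*For admissible $F$, we have $|\mathbb E\,\tau(F(t,v)E_j)|\le C/\eta$ for $j=1,2$.*

**Proof.** For an $m\times m$ matrix function $\Gamma$ of $G$, integration by parts gives
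$$\mathbb E\operatorname{tr}(FG\Gamma G^T)=\mathbb E\operatorname{div}(FG\Gamma). \tag{3.3}$$
We use $\Gamma=J^T$ and $\Gamma=R_1/s$. In both cases $\|\Gamma\|\le1$, and the vector field and its derivatives have polynomial growth. The required differentials are
$$dH=dG^T\,TG+G^TT\,dG,$$
$$dJ^T=-J^TdH^TJ^T+\eta^2R_2\,dH\,R_1,\qquad dR_1=-R_1dH^TJ^T-J\,dH\,R_1 .$$
They imply
$$\frac{|dv|}{v}=\frac{|ds|}s\le\frac{2\|dH\|}\eta,\qquad |dt|\le2\min\{s\|dH\|,\ \eta^{-2}\|dH\|_*\}. \tag{3.4}$$

The divergence in (3.3) equals $\operatorname{tr}F\operatorname{tr}\Gamma$ plus terms of three kinds.

- (i) A term $\Gamma_1\,dG\,\Gamma_2$ of $d\Gamma$ contributes $\operatorname{tr}(FG\Gamma_1)\operatorname{tr}\Gamma_2$.
- (ii) A term $\Gamma_1\,dG^T\,\Gamma_2$ of $d\Gamma$ contributes $\langle FG\Gamma_1,\Gamma_2\rangle$.
- (iii) Differentiating $F$ contributes $dt$ evaluated at $dG=(\partial_tF)G\Gamma$, and $dv$ evaluated at $dG=(\partial_vF)G\Gamma$. The factor $1/s$, when present, contributes $-ds/s$ evaluated at $dG=FG\Gamma$.

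In a direction $dG=F'G\Gamma$ we have $\|dH\|\le C\|F'\|\|G\|^2$ and $\|dH\|_*\le C\|F'\|\|G\|^2\|\Gamma\|_*$.

First take $\Gamma=J^T$. The terms (i) are $-t\operatorname{tr}(FB^TT^T)+v^2\operatorname{tr}(FY_2T)$. The terms (ii) are
$$-\langle FGJ^T,T^TGJ^T\rangle+\eta^2\langle FGR_2,TGR_1\rangle=O(\|F\|\|G\|^2s).$$
By (3.4), the terms (iii) are $O([F]\|G\|^2(s+1/\eta))$. Since $s=v/\eta$ and $\mathbb E\|G\|^2\le CN$, we obtain $\mathbb E\,\tau(FE_1^T)=O(1/\eta)$. Transposing $F$ proves the case $j=1$.

Next take $\Gamma=R_1/s$, so that $\|\Gamma\|_*=1$. The terms (i) are $-t\operatorname{tr}(FY_1T^T)-\operatorname{tr}(FBT)$. The terms (ii) are
$$-s^{-1}\big(\langle FGR_1,T^TGJ^T\rangle+\langle FGJ,TGR_1\rangle\big).$$
These and the terms (iii) are $O([F]\|G\|^2/\eta)$. So, with $E_0:=Y_1Z_t^T+BT-I$, we have $\mathbb E\,\tau(FE_0)=O(1/\eta)$ whenever $[F]\le C$.

Finally, $E_2=Z_tE_0-E_1T$. If $F$ is admissible, then $[FZ_t]\le C$ and $TF$ is admissible. This proves the case $j=2$. □

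**Proposition 3.3.** *If $\rho\ge1+\delta$, then $\mathbb P\{\sigma_{\min}(H)\ge\omega\}\le C/\omega$ for $1\le\omega\le N$.*

**Proof.** Suppose that $0\le\psi(t,v)\le1$, that $\psi F$ is admissible, and that $\tau(FE_j)\ge c$ on $\mathcal E\cap\{\psi>0\}$. The quantity $|\tau(\psi FE_j)|$ is bounded by a polynomial in $N$ and $\|G\|$. So the complement of $\mathcal E$ contributes $O(e^{-cN})$ to its mean, and Lemma 3.2 gives
$$\mathbb P\{\psi(t,v)=1\}\le C/\eta. \tag{3.5}$$

*Step 1: $t$ and $v$ are bounded.* On $\mathcal E$,
$$\tau(E_2)\ge c\big(\sigma_{\min}(Z_t)^2+v^2\big)-1,\qquad \sigma_{\min}(Z_t)\ge c|t|-1.$$
For a large constant $K\ge2$, it follows that $\tau(E_2)\ge c(t^2+v^2)$ when $t^2+v^2\ge K^2/4$. Apply (3.5) with $F=(t^2+v^2)^{-1}I$ and a radial cutoff. This gives
$$\mathbb P\{t^2+v^2\ge K^2\}\le C/\eta. \tag{3.6}$$

*Step 2: $v$ is not small.* Where $Z_t$ is invertible, put $Q_t:=tTZ_t^{-1}=I-Z_t^{-1}$, so $Q_1=Q$. Let $a\in(0,\frac18)$ be a small constant with $4a\|T\|\le1$. We work on $\mathcal E$, with $v\le1$, and distinguish three ranges of $t$.

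(a) Let $|t-1|\le2a$. Take $F:=tZ_t^{-T}TZ_t^{-1}=(I-Q_t)^TQ_t$. By (3.2),
$$\tau(FE_2)=t\,\tau(TY_1)-\tau(F)+O(v^2)\ge\tau(Q_t^TQ_t)-\tau(Q_t)-Cv^2 .$$
At $t=1$ the difference of traces is $\theta(\rho-1)\ge\delta^2$. We choose $a$ so that it stays above $\delta^2/2$ in this range.

(b) Let $-2a\le t\le2K$ and $|t-1|\ge a/2$. Take $F:=\operatorname{sign}(1-t)\,TZ_t^{-1}$. On $[-2a,2K]$, the matrix $Z_t^{-1}$ is bounded and $\tau(Q_t)$ has derivative at least $c$. By (3.2),
$$\tau(FE_1)=|\theta-\tau(Q_t)|+O(v)\ge c-Cv .$$

(c) Let $-2K\le t\le-a/2$. Here $Z_t$ may be singular. Put $M:=Z_tZ_{-t}^{-1}$ and $F:=I-(MM^T+\beta I)^{-1}$, with a constant $\beta>0$ to be chosen. Since $M^T(MM^T+\beta I)^{-1}M\preceq I$,
$$Z_t^TFZ_t\succeq Z_t^TZ_t-Z_{-t}^TZ_{-t}=2t(T+T^T).$$
By (3.2), $\tau(FE_2)\ge-\tau(F)-Cv^2$.

The matrix $\Lambda M\Lambda^{-1}$ is symmetric, with norm at most a constant $q<1$. Let $\chi$ be the condition number of $\Lambda$. The exterior power $\wedge^j\Lambda$ has condition number at most $\chi^{\min\{j,N-j\}}$, so $\|\wedge^jM\|\le q^j\chi^{N-j}$. Consequently
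$$\det(MM^T+\beta I)=\sum_{j=0}^N\beta^{N-j}\|\wedge^jM\|_F^2\le(q^2+\beta\chi^2)^N .$$
Choose $\beta\asymp1$ with $q^2+\beta\chi^2\le(1+q^2)/2$. The arithmetic–geometric mean inequality gives $-\tau(F)\ge 2/(1+q^2)-1>0$.

Thus there is a constant $v_0\in(0,\frac12)$ such that, in each range, $\tau(FE_j)\ge c$ for $v\le2v_0$. In each range, $F$ and $\partial_tF$ are bounded. Apply (3.5) with cutoffs $\psi_1(t)\psi_2(v)$ supported in these ranges and in $v\le2v_0$. Choose them equal to 1 when $v\le v_0$ and $t$ lies, respectively, in
$$[1-a,1+a],\qquad[-a,K]\setminus(1-a,1+a),\qquad[-K,-a].$$
Together with (3.6), this gives
$$\mathbb P\{v_0<v(\eta)<K\}\ge1-C/\eta\qquad(1\le\eta\le N). \tag{3.7}$$

*Step 3: comparison of two scales.* Let $b:=4K/v_0$. We may assume $\omega\ge b$. If every singular value $\sigma_i$ of $H$ is at least $\omega$, then
$$v(\omega/b)\le\frac\omega b\sum_i\frac1{\sigma_i^2}\le\frac{2\omega}b\sum_i\frac1{\sigma_i^2+\omega^2}=\frac2b\,v(\omega).$$
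So the event in (3.7) fails at $\eta=\omega$ or at $\eta=\omega/b$. □

### 3.3. Above the threshold: the matching bound

We now expose the last column of $G$, as in [10,11]. Over the reals a nearly skew-symmetric Schur complement would defeat this method, as Shah [11] points out. The next lemma will exclude that possibility.

Write $G=[G',g]$. Let $\Pi$ be the orthogonal projection onto $\mathcal W:=\operatorname{range}(G')^\perp$, and put $M:=\Pi T^{-1}\Pi$.

**Lemma 3.4.** *If $\rho\ge1+\delta$, then with probability at least $1-e^{-N}$,*
$$|Mx|+|M^Tx|\ge c|x|\qquad\forall x\in\mathcal W .$$

**Proof.** The eigenvalues of $Q$ lie in $(0,1)$, so
$$\|Q-Q^T\|_F^2=2\|Q\|_F^2-2\operatorname{tr}Q^2\ge2(\rho-1)m.$$
Also $Q-Q^T=Q(T^{-T}-T^{-1})Q^T$ and $\operatorname{tr}T^{-1}\ge cN$. Hence the symmetric and skew-symmetric parts of $T^{-1}$ both have Frobenius norm at least $c\sqrt N$. The same then holds for $T^{-T}-\lambda T^{-1}$, for every real $\lambda$. When $|\lambda|\le C$, this matrix has bounded norm, so at least $cN$ of its singular values exceed $c$.

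Let $\mathcal D:=\{\frac12\le|x|\le2\}$. Call $x\in\mathcal D$ *exceptional* if $\operatorname{dist}(T^{-T}x,\mathbb RT^{-1}x)\le\sqrt\epsilon$. Using a $\sqrt\epsilon$-net of values $|\lambda|\le C$, we see that the exceptional points have volume at most $C^N\epsilon^{cN}b_N$.

Suppose a unit vector of $\mathcal W$ violates the inequality with $\epsilon$ in place of $c$. Then every $x$ within $\epsilon$ of it satisfies
$$\mathcal B_x:\quad |(I-\Pi)x|,\ |\Pi T^{-1}x|,\ |\Pi T^{-T}x|\le C\epsilon .$$
Lemma 2.2, applied to $x$ and $T^{-1}x$, gives $\mathbb P(\mathcal B_x)\le C^N\epsilon^{N-6}$.

If $x$ is not exceptional, we add a third vector, the normalized component of $T^{-T}x$ orthogonal to $T^{-1}x$. On $\mathcal B_x$ it lies within $C\sqrt\epsilon$ of $\mathcal W^\perp$. This gains a factor $\epsilon^{(\dim\mathcal W-3)/2}\le\epsilon^{cN}$.

By (2.1), the probability of a violation is at most $C^N\epsilon^{cN-6}$. Take $\epsilon$ to be a small constant. □

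**Proposition 3.5.** *If $\rho\ge1+\delta$, then $\mathbb P\{\sigma_{\min}(H)\le1/\omega\}\le C\omega^{-1/3}+e^{-cN}$ for $\omega\ge1$.*

**Proof.** Let $T':=T-TG'(G'^TTG')^{-1}G'^TT$. Block inversion gives
$$TGH^{-1}e_m=\frac{T'g}{g^TT'g}. \tag{3.8}$$
We have $T'=\Pi T'\Pi$ and $MT'=T'M=\Pi$. Applying Lemma 3.4 to the columns of $T'$ yields
$$c\|T'\|_F\le\|MT'\|_F+\|M^TT'\|_F\le2\sqrt N+C\|T'+T'^T\|_F .$$
The mean of $\operatorname{tr}M$ is $(N-m+1)\tau(T^{-1})\ge cN$. By concentration on the Grassmannian [15], $\operatorname{tr}M\ge cN$ with probability at least $1-e^{-cN}$. Since $M(T'+T'^T)M^T=M+M^T$, this implies $\|T'+T'^T\|_F\ge c\sqrt N$. So, outside an event of probability $e^{-cN}$,
$$\|T'+T'^T\|_F\ge c\|T'\|_F .$$

Condition on such a $G'$. The Carbery–Wright inequality [3] states that a nonzero quadratic polynomial $p$ in Gaussian variables satisfies $\mathbb P\{|p|\le\epsilon(\mathbb Ep^2)^{1/2}\}\le C\sqrt\epsilon$. The variance of $g^TT'g$ is $\frac12\|T'+T'^T\|_F^2$. Hence
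$$\mathbb P\{|g^TT'g|\le\omega^{-2/3}\|T'\|_F\}\le C\omega^{-1/3}.$$
Markov's inequality gives $\mathbb P\{|T'g|\ge\omega^{1/3}\|T'\|_F\}\le\omega^{-2/3}$. By (3.8),
$$\mathbb P\{|GH^{-1}e_m|\ge\omega\}\le C\omega^{-1/3}+e^{-cN}.$$

The law of $GH^{-1}$ is invariant under right multiplication by orthogonal matrices. So, given its norm, $|GH^{-1}e_m|\ge c\|GH^{-1}\|/\sqrt m$ with probability at least $\frac12$. It follows that
$$\mathbb P\{\|GH^{-1}\|\ge\omega\sqrt m\}\le C\omega^{-1/3}+2e^{-cN}.$$
On $\mathcal E$ we have $\|H^{-1}\|\le C\|GH^{-1}\|/\sqrt N$, which completes the proof. □

## 4. Distance to the singular set

A small singular value can be removed by a small perturbation of the $N^2$ entries of $\mathcal K$. We may vary only the $2N$ entries of $X$ and $S$. For random constraints this restriction costs only a constant factor.

**Lemma 4.1.** *There is a constant $\epsilon\in(0,1)$ such that, with probability at least $1-e^{-N}$, no $U\in\mathcal L$, $W\in\mathcal V$, $Y\in\mathcal S^n$ with $|U+W|=|Y|=1$ satisfy*
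$$|\mathcal K(U+W)|\le\epsilon,\qquad|\mathcal K^TY|\le\epsilon,\qquad\|L_WY\|_*+\|L_UY\|_*\le\epsilon .$$

**Proof.** Suppose such a triple exists. The first inequality gives $|U+TW|\le C\epsilon$, and hence $|W|\ge c$. The second reads $|PL_XY+(I-P)L_SY|\le\epsilon$. Taking traces in the third gives $|\langle W,Y\rangle|,|\langle U,Y\rangle|\le\epsilon$.

So every $(W',Y')$ with $|W'-W|,|Y'-Y|\le\epsilon$ lies in the deterministic set $\mathcal D$ defined by
$$c\le|W'|,|Y'|\le2,\qquad \|L_{W'}Y'\|_*,\ |\langle W',Y'\rangle|,\ |\langle TW',Y'\rangle|\le C\epsilon .$$
Every such pair also satisfies the following event $\mathcal B_{W',Y'}$: the vectors $W'$ and $L_SY'$ are within $C\epsilon$ of $\mathcal V$, and the vectors $TW'$ and $L_XY'$ are within $C\epsilon$ of $\mathcal L$.

On $\mathcal D$, we have $\langle Y',L_SY'\rangle\ge c$, while $Y'$ is nearly orthogonal to $W'$. Hence $\operatorname{dist}(L_SY',\mathbb RW')\ge c$ for small $\epsilon$. Similarly, $\operatorname{dist}(L_XY',\mathbb RTW')\ge c$. Lemma 2.2 gives $\mathbb P(\mathcal B_{W',Y'})\le C^N\epsilon^{2N-12}$.

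By Lemma 2.3 and (2.1), with $b=\epsilon^{2N}b_N^2$, a triple exists with probability at most $C^N\epsilon^{\lfloor n/4\rfloor^2-12}$. This is at most $e^{-N}$ for a small constant $\epsilon$. □

**Theorem 4.2.** *Under the standing assumptions, with probability at least $1-e^{-N}$,*
$$\tfrac14\sigma_{\min}(\mathcal K(X,S))\le r(X,S)\le C\,\sigma_{\min}(\mathcal K(X,S)).$$

**Proof.** The map $\mathcal K$ is linear in the pair and has norm at most 4. This gives the first inequality.

Work on the event of Lemma 4.1, and write $\sigma:=\sigma_{\min}(\mathcal K(X,S))$. Since $(0,0)$ is singular, $r\le C$. So we may assume $\sigma\le\epsilon^2/5$. As in Ekeland's principle [4], let $(X',S')$ minimize the coercive function
$$\sigma_{\min}(\mathcal K(X',S'))+\epsilon\|(X'-X,S'-S)\| .$$
The minimizer is within $\sigma/\epsilon$ of $(X,S)$, and its least singular value $\sigma'$ is at most $\sigma$. It suffices to prove that $\sigma'=0$.

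Suppose $\sigma'>0$. Let $U+W$ and $Y$ be corresponding right and left unit singular vectors, with $U\in\mathcal L$ and $W\in\mathcal V$. For $\|(\Delta_1,\Delta_2)\|\le1$ and $h\downarrow0$, minimality gives
$$\sigma'-\epsilon h\le|\sigma'Y+h(L_{\Delta_1}W+L_{\Delta_2}U)|=\sigma'+h\big(\langle\Delta_1,L_WY\rangle+\langle\Delta_2,L_UY\rangle\big)+o(h).$$
By duality of the operator and nuclear norms, $\|L_WY\|_*+\|L_UY\|_*\le\epsilon$. Moreover, $|\mathcal K(X,S)(U+W)|$ and $|\mathcal K(X,S)^TY|$ are at most $\sigma'+4\sigma/\epsilon\le\epsilon$. This contradicts Lemma 4.1. □

**Proof of Theorem 1.1.** By Lemma 2.1 and Theorem 4.2,
$$r\asymp\sigma_{\min}(\mathcal K)\asymp\sigma_{\min}(H)/N$$
outside an event of probability $e^{-cN}$. Apply Propositions 3.1, 3.3 and 3.5. For the first bound in Part 2, note that $r$ and $\sigma_{\min}(\mathcal K)$ never exceed $C$. So only $\omega\le CN$ matters, and in that range $1/N+e^{-cN}\le C/\omega$. □

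The next corollary limits any quantitative version of [14, Theorem 4.1].

**Corollary 4.3.** *There are absolute constants $h,C>0$ with the following property. Let $n$ be large, let $m,X,S$ be as in Example 1.4, and let $\mathcal U$ be the ball of radius $h$ around $(X,S)$. Fix any probability measure $\mu$ on $\mathcal U$ and any $\omega\ge1$. With probability at least $1-C\omega^{-1/2}$ over the Gaussian constraints, the $(\omega/N)$-neighbourhood of the singular set has $\mu$-measure at least $1-\omega^{-1/2}$.*

**Proof.** Moving the pair by $h$ changes $Q(w)$ by $O(h)$ in operator norm. Since $\frac d{dw}\tau(Q(w))\le-c$ for $w\asymp1$, it changes $w$ and $\rho$ by $O(h)$. So, for small $h$, every pair in $\mathcal U$ satisfies (1.3) with $\kappa=27$ and has $\rho\ge1.005$. Theorem 1.1 gives $\mathbb E\,\mu\{r>\omega/N\}\le C/\omega$. Now apply Markov's inequality. □

## 5. Relation to centrality conditions

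Choose an orthonormal basis in which $Z:=X+S=\operatorname{Diag}(z_i)$. Write $x_i:=X_{ii}$, $s_i:=S_{ii}$ and $p_i:=(XS)_{ii}$.

**Lemma 5.1.** *Under (1.3), the operator $Q(1)=L_Z^{-1}L_X$ satisfies*
$$\operatorname{tr}Q(1)=\sum_{i\le j}\frac{x_i+x_j}{z_i+z_j},\qquad\operatorname{tr}Q(1)-\|Q(1)\|_F^2=\tfrac12\Phi+O(n),$$
*where*
$$\Phi:=\sum_{i,j}\frac{p_i+p_j+x_is_j+x_js_i}{(z_i+z_j)^2}.$$

**Proof.** The standard orthonormal basis $E_{ij}$, $i\le j$, of $\mathcal S^n$ satisfies $L_ZE_{ij}=(z_i+z_j)E_{ij}$ and $\langle E_{ij},L_XE_{ij}\rangle=x_i+x_j$. This gives the first formula.

The left side of the second formula equals $\sum_{i\le j}\langle L_XE_{ij},L_SE_{ij}\rangle/(z_i+z_j)^2$. For $i<j$, the numerator is $p_i+p_j+x_is_j+x_js_i+2X_{ij}S_{ij}$. The terms with $i=j$ and the products $X_{ij}S_{ij}$ contribute $O(n)$ in total. □

**Verification of Example 1.4.** In each block, $x=s=z/2=(3,23,1)$ and $p=(3^2-48,\,23^2-48,\,1)$. Thus $\operatorname{tr}Q(1)=N/2$, and so $w=1+O(1/N)$. Furthermore, $\Phi=\frac{k^2}4(9-\xi)$, where
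$$\xi=96\Big(\frac1{16}+\frac1{36}+\frac1{576}+\frac2{676}+\frac1{2116}\Big)=9.1627\ldots$$
Since $m\sim9k^2/4$, Lemma 5.1 gives $\rho\to1+(\xi-9)/18=1.009\ldots$ □

**Proof of Theorem 1.2.** Recall that $w=1$. Scale $X$ and $S$ by a common bounded factor so that the eigenvalues of $XS$ lie in $[1,24]$. On this interval $\lambda+24/\lambda\le25$. Therefore
$$S^{-1}\preceq X,\qquad XSX+24S^{-1}\preceq25X, \tag{5.1}$$
and the same inequalities hold with $X$ and $S$ exchanged.

Put $\Theta:=Z^{-1/2}XZ^{-1/2}$, $D:=Z(\Theta-\Theta^2)Z$ and $\Omega:=\Theta Z-Z\Theta$. Expansion gives
$$Z^{-1/2}(X^{-1}+S^{-1})Z^{-1/2}=D^{-1},\qquad Z^{-1/2}(XSX+SXS)Z^{-1/2}=D+\Omega^T\Omega .$$
Adding (5.1) to its counterpart, we get $D\succeq I$ and $\Omega^T\Omega+D+24D^{-1}\preceq25I$. Let $d_i:=D_{ii}^{1/2}$ and $u_i:=\sum_k\Omega_{ik}^2$. Since $(D^{-1})_{ii}\ge1/D_{ii}$,
$$d_i\ge1,\qquad u_i\le25-d_i^2-24/d_i^2. \tag{5.2}$$

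From the definitions,
$$p_i=d_i^2+z_i\sum_k\Theta_{ik}^2(z_i-z_k),\qquad x_is_i\ge d_i^2 .$$
The latter gives $x_is_j+x_js_i\ge2d_id_j$. Substituting into $\Phi$ and symmetrizing in $i,k$, we obtain
$$\Phi\ge\sum_{i,j}\frac{(d_i+d_j)^2}{(z_i+z_j)^2}+\sum_{i,j,k}\frac{\Omega_{ik}^2\,(z_j^2-z_iz_k)}{(z_i+z_j)^2(z_k+z_j)^2}.$$
Drop $z_j^2$ and apply the arithmetic–geometric mean inequality. The triple sum is then at least $-\sum_{i,j}u_iz_i^2/(z_i+z_j)^4$. Symmetrizing in $i,j$ gives
$$\Phi\ge\sum_{i,j}\frac{(d_i+d_j)^2-\frac12\max\{u_i,u_j\}}{(z_i+z_j)^2}.$$
By (5.2), each numerator is at least
$$(d+1)^2-\frac12\Big(25-d^2-\frac{24}{d^2}\Big)=\frac{(d+1)(3d^3+d^2-24d+24)}{2d^2}$$
for some $d\in[1,5]$. At $d=\frac32$ the cubic has value $\frac38$ and derivative $-\frac34$. Its second derivative is at least 20 for $d\ge1$, so it is at least $\frac38-\frac9{640}>0$ there.

Hence $\Phi\ge cn^2$, and Lemma 5.1 gives $\rho\le1-c$. Theorem 1.1, with a smaller $\delta$, completes the proof. □

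**Remark 5.2.** The threshold in terms of $\rho$ is exact. For the best bound in terms of $\gamma$ alone in this random model, we have shown only that it lies between 24 and 441. We do not treat the critical window $\rho\to1$, pairs whose condition numbers grow with $n$, or iterates that depend on the constraints. The pair $(X,S)$ is strictly feasible for a suitable right-hand side and objective, but the nearby singular pair need not be feasible for the same ones.
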